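# Escaping Saddle Points with Two-point Comparisons: Accelerated Rates from One Bit per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-point zeroth-order methods can escape saddle points. Ren, Tang and Li proved that $\tilde O(d/\epsilon^{5/2})$ function evaluations, taken two at a time, make half of the iterates $\epsilon$-second-order stationary in dimension $d$. Accelerated rates are now known, but they rely on numerical function values. We show that it is enough to learn which of the two values is larger. Under the same smoothness assumptions, we give an algorithm that makes $m$ comparisons per iteration, for any $1\le m\le d$. With high probability, all but

$$\tilde O\Big(\frac1m\min\Big\{\frac{d}{\epsilon^{7/4}},\ \frac{d^{4/3}}{\epsilon^{3/2}}\Big\}\Big)$$

of its iterates are $\epsilon$-second-order stationary. This improves the comparison bound $\tilde O(d^2/\epsilon^{3/2})$ of Wang et al. (2026) by a factor of at least $d^{2/3}$, up to logarithms, and answers two questions raised there. The main step is to recover products with a well-scaled approximate Hessian from gradient directions and a single line search.

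## 1 Introduction

A two-point method examines the objective at a pair of points in each iteration. This is useful when the conditions of measurement change over time, because two readings taken together can be compared even when readings taken apart cannot. If the sensor has an unknown and changing offset, gain or nonlinear response, then the order of the two readings is all that remains. Preference feedback has the same form. For a nonconvex objective, one would like to avoid saddle points using only this information.

With exact gradients, perturbed gradient descent reaches an $\epsilon$-second-order stationary point in $\tilde O(\epsilon^{-2})$ steps (Jin et al., 2017). Acceleration lowers this to $\tilde O(\epsilon^{-7/4})$ (Agarwal et al., 2017; Carmon et al., 2018; Jin et al., 2018). In moderate dimension, reusing old Hessians gives a small gradient after $\tilde O(d+d^{1/3}\epsilon^{-3/2})$ gradient queries (Adil et al., 2025).

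With function values, Ren et al. (2023) showed that perturbed two-point descent needs $\tilde O(d\epsilon^{-5/2})$ evaluations. Their bound falls to $\tilde O(d\epsilon^{-2})$ under a strict saddle condition with a constant curvature margin. Zhang and Gu (2023) obtained $\tilde O(d\epsilon^{-7/4})$ by estimating full gradients.

Less is known for comparisons. Zhang and Li (2024) gave the bound $\tilde O(d^{3/2}\epsilon^{-5/2})$, and Wang et al. (2026) gave $\tilde O(d^2\epsilon^{-3/2})$. The obstacle is that comparisons reveal the direction of a gradient but not its length. Momentum and Hessian reuse both combine derivatives from different points, and appear to need a common scale. This leads to the following question.

> **Can the accelerated rates for escaping saddle points be attained when each pair of evaluations reveals only one bit?**

**Our Contribution.** We prove that they can. Our algorithm makes $m$ comparisons per iteration, and with high probability all but $\tilde O(m^{-1}\min\{d\epsilon^{-7/4},d^{4/3}\epsilon^{-3/2}\})$ of its iterates are $\epsilon$-second-order stationary. Compared with the main theorem of Ren et al. (2023), the feedback is weaker and the bound is smaller by a factor of at least $\epsilon^{-3/4}$. It is also smaller than their strict saddle bound, although we make no such assumption. Table 1 lists related results.

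The exponents $7/4$ and $4/3$ originate in the gradient methods cited above. What is new is that they can be reached, with a second-order guarantee, without observing any function value. The proof has two main ingredients.

1. Gradient directions determine the ratio of the Hessian to the gradient norm, except for one scalar. A line search supplies this scalar with an error controlled by the decrease that the line search achieves.
2. The remaining unknown scales are needed only within a factor of two, so they can be enumerated. A scale-free score then selects a stationary point from the resulting candidates.

| Feedback | Method | Total queries, up to logarithms |
|---|---|---|
| Values | Ren et al. (2023) | $d\epsilon^{-5/2}$ |
| Values | Vlatakis-Gkaragkounis et al. (2019) | $d\epsilon^{-2}$ |
| Values | Zhang and Gu (2023) | $d\epsilon^{-7/4}$ |
| Values | Doikov and Grapiglia (2023)† | $d^2+d^{3/2}\epsilon^{-3/2}$ |
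| Values | Adil et al. (2025)†, at $d$ values per gradient | $d^2+d^{4/3}\epsilon^{-3/2}$ |
| Comparisons | Bergou et al. (2020)† | $d\epsilon^{-2}$ |
| Comparisons | Zhang and Li (2024) | $d^{3/2}\epsilon^{-5/2}$ |
| Comparisons | Wang et al. (2026) | $d^2\epsilon^{-3/2}$ |
| Comparisons | **Algorithm 1** | $\min\{d\epsilon^{-7/4},\,d^{4/3}\epsilon^{-3/2}\}$ |

*Table 1. Query bounds, with the smoothness constants and the initial gap held fixed. Bounds marked † are quoted for first-order stationarity. The others are for second-order stationarity.*

*Related Work.* Appendix A discusses the literature and identifies the techniques that we borrow.

## 2 Problem Setup

We work with the function class of Ren et al. (2023).

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is twice differentiable and bounded below. Its gradient is $L$-Lipschitz, and its Hessian is $\rho$-Lipschitz in operator norm.

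**Definition 1.** A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|<\epsilon$ and $\lambda_{\min}(\nabla^2f(x))>-\sqrt{\rho\epsilon}$.

**Definition 2 (Two-point comparison).** A *comparison* of $y$ and $z$ returns a true statement among "$f(y)\ge f(z)$" and "$f(y)\le f(z)$". Ties may be broken by any rule that does not depend on the algorithm's future random choices. In one *iteration*, the algorithm submits at most $m$ pairs and receives the answers.

As in the earlier work, we assume $\sqrt{\rho\epsilon}\le L$. Given the initial point $x_0$, put

$$\Delta=f(x_0)-\inf f,\qquad \kappa=\frac{L}{\sqrt{\rho\epsilon}},\qquad N=\frac{\sqrt\rho\,\Delta}{\epsilon^{3/2}}.$$

**Rescaling.** Let $r=\frac1{100}\sqrt{\epsilon/\rho}$ and $F(x)=f(x_0+rx)/(\rho r^3)$. A comparison for $F$ is a comparison for $f$. The Hessian of $F$ is $1$-Lipschitz, its gradient is $\ell$-Lipschitz with $\ell=100\kappa$, and $F(0)-\inf F=10^6N$. We call $x$ *good* if

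$$\|\nabla F(x)\|<10^4\quad\text{and}\quad\lambda_{\min}(\nabla^2F(x))>-100 .$$

This holds exactly when $x_0+rx$ is an $\epsilon$-second-order stationary point of $f$.

**Parameters.** Fix a horizon $T\ge1$ and a failure probability $\delta\in(0,1)$. Let $\Gamma$ be the smallest power of two with $\Gamma\ge100\,d\,\ell\,T/\delta$. Let $\mathcal G$ be the set of powers of two in $[1/\Gamma,\Gamma]$, and let $K=\lceil d^{2/3}\rceil$. The algorithm has a *plain mode*, in which $R=2\ell$, and a *lazy mode*, in which $R=64K$. For a symmetric matrix $B$, write $|B|=(B^2)^{1/2}$.

The algorithm uses four subroutines, defined in Appendices D and E:

- $\mathrm{Dir}$ estimates the direction of a gradient.
- $\mathrm{Line}$ is a bisection line search.
- $\mathrm{Mul}$ multiplies a vector by an approximation of $\nabla^2F(p)/\|\nabla F(p)\|$.
- $\mathrm{Solve}$ returns a candidate negative curvature direction and a candidate regularized Newton step.

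---

**Algorithm 1: Saddle point escape by two-point comparisons**

Set $w=0$ and $\mathcal M=\{I\}$. Repeat the following *stage* until $T$ iterations have been used.

1. Draw $\xi$ uniformly from the ball of radius $1/\ell$. Let $p$ be the one of $w\pm\xi$ with the smaller value.
2. Compute $\hat u=\mathrm{Dir}(p)$ and $\sigma=\mathrm{Line}(p,\hat u)$. The triple $(p,\hat u,\sigma)$ defines $\mathrm{Mul}$.
3. Draw $y$ uniformly from the unit ball. Run $\mathrm{Solve}(\hat a\,\mathrm{Mul},\hat a\hat u,M,y)$ for every $\hat a\in\mathcal G$ and $M\in\mathcal M$. Let $\mathcal C$ consist of $0$ and all returned vectors.
4. **Report** $p+s$, where $s$ minimizes $\|\hat u+\mathrm{Mul}(s)\|$ among the $s\in\mathcal C$ with $\|s\|\le1$.
5. Replace $w$ by a point of smallest value among $w$, $p-\sigma\hat u$, and $p\pm s/\|s\|$ for $s\in\mathcal C\setminus\{0\}$.
6. *(Lazy mode only.)* Group the stages into *epochs* of $K$ stages. Using the triple from the first stage of the current epoch, compute up to $\lceil d/K\rceil$ more of the columns $\mathrm{Mul}(e_1),\dots,\mathrm{Mul}(e_d)$. When the epoch ends, let $\hat A$ be the symmetric part of this matrix, and set $\mathcal M=\{I\}\cup\{I+c|\hat A|/R:c\in\mathcal G\}$.

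The iterate $x_t$ is $x_0+rz$, where $z$ is the last report made before iteration $t$. Before the first report, $z=0$.

---

**Theorem 1 (Main result, informal version of Theorem 2).** *Let $1\le m\le d$, and run Algorithm 1 in the better of its two modes. With probability at least $1-\delta$, all but*

$$\tilde O\Big(\frac dm\min\Big\{\sqrt\kappa+\frac{L^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}},\ \ d+\frac{d^{1/3}\rho^{1/2}\Delta}{\epsilon^{3/2}}\Big\}\Big)$$

*of the iterates are $\epsilon$-second-order stationary points. Here $\tilde O$ hides a factor $\log^4(2d\kappa T/\delta)$.*

**Remark 1.** When $T$ is at least twice this bound, at least half of the iterates are stationary, which is the form of the guarantee in Ren et al. (2023). For fixed $L,\rho,\Delta$, the second expression is smaller only when $d=O(\epsilon^{-3/4})$. In that range the additive $d$ is negligible, which gives the entry in Table 1.

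**Remark 2.** Suppose the readings in iteration $t$ are values of $\phi_t\circ f$, where $\phi_t$ is an unknown strictly increasing function that may change at every iteration. The comparisons are unaffected, so the theorem still applies. In this model two readings per iteration are also necessary, since a suitable offset makes any single reading equal to zero. Corollary 1 allows randomly incorrect answers as well.

**Comparison to gradient-based methods.** Up to logarithms, the number of gradient *directions* that we estimate equals the number of gradients used by Jin et al. (2018) in plain mode, and by Adil et al. (2025) in lazy mode.

**Comparison to existing zeroth-order methods.** The closest result is that of Wang et al. (2026). With probability $2/3$, their algorithm lists points of which at least one is second-order stationary, using $\tilde O(d^2N)$ comparisons. They ask for a better tradeoff between $d$ and $\epsilon$. They also ask whether lazy Hessians can give $\tilde O(d^2+d^{3/2}\epsilon^{-3/2})$ with comparisons. Theorem 1 answers both questions, with exponent $4/3$ in place of $3/2$.

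## 3 Proof strategy and key challenges in the comparison setting

We show that a typical stage either lowers $F(w)$ by at least $1$ or reports a good point. The algorithm never needs to know which of these happened. Since $F(w)$ cannot increase, the first outcome occurs at most $10^6N$ times.

### 3.1 Building a quadratic model from comparisons

**Challenge.** Write

$$g=\nabla F(p),\qquad a=\|g\|,\qquad u=g/a,\qquad H=\nabla^2F(p).$$

The gradient direction has Jacobian $J=(I-uu^\top)H/a$ at $p$. By the symmetry of $H$,

$$\frac Ha=J+u(Ju)^\top+\frac{u^\top Hu}{a}\,uu^\top .\tag{1}$$

Finite differences of directions give the first two terms. The last coefficient cannot be determined from comparisons. Replacing $F$ by $\phi\circ F$, with $\phi$ smooth and $\phi'>0$, preserves every comparison but adds $a\phi''/\phi'$ to this coefficient.

**High-level proof outline.** We search along $-u$ for a step $\sigma\le1$, and use $1/\sigma$ as the missing coefficient. If the search stops at an interior critical point, then $a\approx\sigma\,u^\top Hu$ and the substitute is accurate. If it reaches $\sigma=1$, the substitute may be poor, but only when $F$ has fallen by a comparable amount.

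Call $p$ *regular* if $\|\nabla F(p)\|\ge1/\Gamma$.

**Proposition 1 (Calibration).** *Let $p$ be regular, and put $G=\max\{0,F(p)-F(p-\sigma\hat u)\}$. The symmetric matrix*

$$A=\frac Ha+\Big(\frac1\sigma-\frac{u^\top Hu}{a}\Big)uu^\top$$

*satisfies*

$$\|aA-H\|\le2+3G,\qquad \|\mathrm{Mul}(v)-Av\|\le\Gamma^{-10}\|v\|\quad\text{for all }v .$$

*Moreover, $a\le\ell+2+3G$.*

Thus all products approximate one fixed symmetric matrix to high precision. This allows acceleration, even though that matrix is only a rough substitute for $H/a$.

### 3.2 Making progress without knowing the scale

**Challenge.** The right amount of regularization depends on the unknown number $a$. An old Hessian estimate has a second unknown scale. We can try all scales, but the candidate with the smallest function value need not have a small gradient.

**High-level proof outline.** Given a matrix within distance $R$ of the Hessian, a preconditioned Chebyshev recurrence finds negative curvature or a regularized Newton step in $\tilde O(\sqrt R)$ products. It tolerates a factor of two in both scales. We choose the next base point by its function value, but choose the report by its model gradient $\|u+As\|$. The factor $a$ is common to all candidates, so it does not affect this choice.

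In lazy mode, a stage uses $\tilde O(\sqrt K)$ products for the solver and about $d/K$ for the next preconditioner. These costs balance at $K\approx d^{2/3}$. By Proposition 1, a badly calibrated preconditioner comes with a decrease large enough to account for the whole epoch that uses it.

## 4 Conclusion

One comparison per iteration suffices to reach second-order stationarity at the rate $\tilde O(\min\{d\epsilon^{-7/4},d^{4/3}\epsilon^{-3/2}\})$. The result is an upper bound on queries; we give no lower bound or experiments. We have not optimized the constants or the polynomially small probing distances. Comparison noise that grows as the two values approach each other is outside our analysis.

## References

- Adil, D., Bullins, B., Sidford, A., and Zhang, C. (2025). Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.
- Agarwal, N., Allen-Zhu, Z., Bullins, B., Hazan, E., and Ma, T. (2017). Finding approximate local minima faster than gradient descent. *STOC*.
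- Allen-Zhu, Z. and Li, Y. (2018). Neon2: Finding local minima via first-order oracles. *NeurIPS*.
- Bergou, E. H., Gorbunov, E., and Richtárik, P. (2020). Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*
- Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2018). Accelerated methods for nonconvex optimization. *SIAM J. Optim.*
- Doikov, N., Chayti, E. M., and Jaggi, M. (2023). Second-order optimization with lazy Hessians. *ICML*.
- Doikov, N. and Grapiglia, G. N. (2023). First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412.
- Hu, H. and Simchi-Levi, D. (2026). Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362.
- Jamieson, K., Nowak, R., and Recht, B. (2012). Query complexity of derivative-free optimization. *NeurIPS*.
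- Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., and Jordan, M. I. (2017). How to escape saddle points efficiently. *ICML*.
- Jin, C., Netrapalli, P., and Jordan, M. I. (2018). Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*.
- Karabag, M. O., Neary, C., and Topcu, U. (2021). Smooth convex optimization using sub-zeroth-order oracles. *AAAI*.
- Mokhtari, A. and Patitucci, F. (2026). Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608.
- Ren, Z., Tang, Y., and Li, N. (2023). Escaping saddle points in zeroth-order optimization: The power of two-point estimators. *ICML*. arXiv:2209.13555.
- Richtárik, P. and Mahran, A. (2026). Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
- Royer, C. W., O'Neill, M., and Wright, S. J. (2020). A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Math. Program.*
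- Scheinberg, K. and Xiong, Z. (2026). Function-free optimization via comparison oracles. arXiv:2604.26867.
- Vlatakis-Gkaragkounis, E.-V., Flokas, L., and Piliouras, G. (2019). Efficiently avoiding saddle points with zero order methods: No gradients required. *NeurIPS*.
- Wang, H., Zhang, C., Tao, X., Zhang, Y., and Li, T. (2026). Finding stationary points by comparisons. arXiv:2606.27082.
- Zhang, C. and Li, T. (2024). Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454v1.
- Zhang, H. and Gu, B. (2023). Faster gradient-free methods for escaping saddle points. *ICLR*.

## A Related Work

**Optimization by comparisons.** Jamieson et al. (2012) studied the query complexity of comparison feedback. Near-optimal bounds for smooth convex problems are given by Richtárik and Mahran (2026), and Hu and Simchi-Levi (2026) consider minimax problems. Our routine $\mathrm{Dir}$ is the coordinate bisection method of Zhang and Li (2024); see also Karabag et al. (2021) and Scheinberg and Xiong (2026). We include its proof because we need a batched version.

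**Curvature from comparisons.** Zhang and Li (2024) and Wang et al. (2026) recover the direction of a Hessian-vector product from three gradient directions. Wang et al. then assemble a full normalized Hessian at each step, and use a line search to obtain descent in degenerate cases. In Proposition 1, the line search instead supplies an entry of the model. This gives consistently scaled products without forming the matrix.

**Acceleration and lazy Hessians.** The alternative between negative curvature and a regularized step follows Carmon et al. (2018) and Royer et al. (2020). Allen-Zhu and Li (2018) use Chebyshev polynomials with inexact products to find negative curvature. Lazy Hessian updates are analyzed by Doikov et al. (2023). Accelerating in a norm built from an old Hessian, and the resulting factor $d^{1/3}$, are due to Adil et al. (2025); see also Mokhtari and Patitucci (2026). The volume argument in Lemma 1 is the one used by Jin et al. (2017).

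## B Proof Roadmap

Appendix C contains two auxiliary inequalities. Appendix D proves Proposition 1. Appendix E analyzes one stage, and Appendix F counts the stages whose reports may fail to be good.

**Notation.** Norms are Euclidean or operator norms. We set

$$\theta=\Gamma^{-30},\qquad\tau=\Gamma^{-34},\qquad n=\lceil8\sqrt R\log\Gamma\rceil .$$

The definition of $\Gamma$ gives

$$\Gamma\ge10^4d,\qquad\Gamma\ge100\ell,\qquad64\le R\le\Gamma/50,\qquad n+2\le\Gamma,\qquad e^{-n/\sqrt R}\le\Gamma^{-8}.$$

We often use the Taylor bounds

$$\begin{aligned}\big|F(x+s)-F(x)-\nabla F(x)^\top s-\tfrac12s^\top\nabla^2F(x)s\big|&\le\tfrac16\|s\|^3,\\ \|\nabla F(x+s)-\nabla F(x)-\nabla^2F(x)s\|&\le\tfrac12\|s\|^2.\end{aligned}\tag{2}$$

## C Auxiliary inequalities

**Lemma 1.** *Suppose a measurable set meets every line parallel to a fixed vector in a set of length at most $l$. A uniform point from a ball of radius $\varrho$ lies in this set with probability at most $l\sqrt d/\varrho$.*

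*Proof.* Let $V_d$ be the volume of the unit ball in $\mathbb R^d$. By Fubini's theorem, the probability is at most $lV_{d-1}\varrho^{d-1}/(V_d\varrho^d)$. Now use $V_{d-1}/V_d\le\sqrt{(d+1)/(2\pi)}\le\sqrt d$. ∎

Let $U_k$ be the Chebyshev polynomials of the second kind, so that $U_{-1}=0$, $U_0=1$ and $U_{k+1}(x)=2xU_k(x)-U_{k-1}(x)$. We use three standard facts:

- $|U_k(x)|\le k+1$ for $|x|\le1$.
- $U_k(\cosh\omega)=\sum_{j=0}^ke^{(k-2j)\omega}$, which lies in $[e^{k\omega},(k+1)e^{k\omega}]$ for $\omega\ge0$.
- $\sum_{k\ge0}\beta^kU_k(x)=(1-2\beta x+\beta^2)^{-1}$ for $|x|\le1$ and $0\le\beta<1$.

**Lemma 2 (Inexact recurrence).** *Let $X$ be symmetric with spectrum in $[-1,\cosh\omega]$, where $\omega\ge0$. Suppose*

$$y_{-1}=0,\qquad y_{k+1}=2Xy_k-y_{k-1}+\eta_k,\qquad\|\eta_k\|\le\Gamma^{-9}\|y_k\|.\tag{3}$$

*Then, for $0\le k\le n$,*

$$\|U_k(X)\|\le\Gamma e^{k\omega},\qquad\|y_k-U_k(X)y_0\|\le\Gamma^{-5}e^{k\omega}\|y_0\|.$$

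*Proof.* The first bound follows from the facts above and $k+1\le\Gamma$. By linearity,

$$y_k-U_k(X)y_0=\sum_{j=0}^{k-1}U_{k-1-j}(X)\eta_j .$$

If the second bound holds for all $j<k$, then $\|y_j\|\le2\Gamma e^{j\omega}\|y_0\|$ for these $j$. The sum therefore has norm at most $k\cdot\Gamma\cdot\Gamma^{-9}\cdot2\Gamma e^{k\omega}\|y_0\|\le\Gamma^{-5}e^{k\omega}\|y_0\|$. ∎

## D Building the quadratic model

### D.1 Gradient directions

To *probe* a vector $v$ at $x$, where $\|v\|\le\sqrt2$, we compare the points $x\pm\sqrt\tau\,v$. By (2), the difference of their values is within $\tau^{3/2}$ of $2\sqrt\tau\,\nabla F(x)^\top v$. The answer therefore certifies one of

$$\nabla F(x)^\top v\ge-\tau,\qquad\nabla F(x)^\top v\le\tau .$$

**Lemma 3.** *There is a routine $\mathrm{Dir}(x)$ that always returns a unit vector in $O((d/m)\log\Gamma)$ iterations. If $\|\nabla F(x)\|\ge1/(2\Gamma)$, its output is within $\theta$ of $\nabla F(x)/\|\nabla F(x)\|$.*

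*Proof.* The routine has three steps.

1. Probe each $e_i$. This gives $\tilde e_i\in\{\pm e_i\}$ such that $b_i:=\nabla F(x)^\top\tilde e_i\ge-\tau$.
2. Hold a knockout tournament among the indices, deciding the match between $i$ and $i'$ by probing $\tilde e_i-\tilde e_{i'}$. The largest surviving $b_i$ drops by at most $\tau$ per round. Hence the winner $j$ satisfies $b_j\ge\max_ib_i-d\tau$.
3. For all $i\ne j$ in parallel, bisect $[0,1]$ for $36\log_2\Gamma$ steps, probing $\tilde e_i-z\tilde e_j$ at the midpoint $z$. Keep the half that preserves the invariant $z_i^-b_j-d\tau\le b_i\le z_i^+b_j+d\tau$ for the current interval $[z_i^-,z_i^+]$.

The invariant holds initially by steps 1 and 2. Return $v/\|v\|$, where $v=\tilde e_j+\sum_{i\ne j}z_i^-\tilde e_i$. There are $O(\log\Gamma)$ batches of at most $d$ comparisons, and each takes at most $2d/m$ iterations.

Now suppose $\|\nabla F(x)\|\ge1/(2\Gamma)$. Some $|b_i|$ is at least $1/(2\Gamma\sqrt d)>d\tau$. This $b_i$ is positive by step 1, so $b_j>0$. The invariant gives

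$$\|\nabla F(x)-b_jv\|\le\sqrt d\,(\Gamma^{-36}b_j+d\tau)\le\tfrac\theta2\|\nabla F(x)\|.$$

The claim follows because $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y\|$ for nonzero $y,y'$. ∎

The perturbation in step 1 of Algorithm 1 deals with very small gradients. Call $p$ *flat* if $\|\nabla F(p)\|<1/\Gamma$ and $\|\nabla^2F(p)\|\le3$.

**Lemma 4.** *In every stage, $F(p)\le F(w)+1$. Given the past, $p$ is regular or flat with probability at least $1-4\ell\sqrt d/\Gamma$. If $p$ is flat, the report is good.*

*Proof.* The average of $F(w+\xi)$ and $F(w-\xi)$ is at most $F(w)+\ell\|\xi\|^2/2\le F(w)+1$.

If $\|\nabla^2F(w)\|\le2$, then $\|\nabla^2F(p)\|\le3$, so $p$ is regular or flat. Otherwise, choose a unit vector $v$ with $|v^\top\nabla^2F(w)v|>2$. On the ball of radius $1/\ell$ about $w$, the function $v^\top\nabla^2F\,v$ has constant sign and absolute value at least $1$. The part of this ball where $|v^\top\nabla F|<1/\Gamma$ therefore meets each line parallel to $v$ in length at most $2/\Gamma$. Apply Lemma 1 to both $w+\xi$ and $w-\xi$.

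Finally, the report lies within distance $1$ of $p$. If $p$ is flat, every such point has gradient norm at most $5$ and Hessian norm at most $4$. ∎

### D.2 The line search

Let $\varphi(z)=F(p-z\hat u)$. The routine $\mathrm{Line}(p,\hat u)$ bisects $[0,1]$ for $36\log_2\Gamma$ steps. At the midpoint $z$, it probes $-\hat u$ at $p-z\hat u$. If the answer certifies $\varphi'(z)\ge-\tau$, then $z$ becomes the upper endpoint. Otherwise $z$ becomes the lower endpoint. The output $\sigma\in(0,1]$ is the final upper endpoint.

**Lemma 5.** *If $p$ is regular, then $\sigma\ge\Gamma^{-2}$ and $|a/\sigma-u^\top Hu|\le2+3G$.*

*Proof.* Put $a'=g^\top\hat u=-\varphi'(0)$. Since $u$ and $\hat u$ are unit vectors within distance $\theta$, we have $a'\ge a/2$ and $0\le a-a'\le\theta^2a'$.

The lower endpoint always satisfies $\varphi'\le\tau$, and the final interval has length $\Gamma^{-36}\le\tau/\ell$. Hence

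$$\varphi'(\sigma)\le2\tau,\qquad\text{and}\qquad\varphi'(\sigma)\ge-\tau\ \text{ if }\sigma<1.\tag{4}$$

If $\sigma<1$, then $\ell\sigma\ge\varphi'(\sigma)-\varphi'(0)\ge a'-\tau\ge1/(4\Gamma)$. Thus $\sigma\ge\Gamma^{-2}$ in all cases, and $2\tau/\sigma\le1/2$.

Let $E=a'/\sigma-\hat u^\top H\hat u$. By (2), $|\varphi'(\sigma)+\sigma E|\le\sigma^2/2$. Together with (4), this gives $E\ge-1$, and also $E\le1$ when $\sigma<1$. When $\sigma=1$, (2) gives

$$G\ge a'-\tfrac12\hat u^\top H\hat u-\tfrac16=\tfrac12a'+\tfrac12E-\tfrac16 ,$$

so $E\le2G+1/3$. In all cases $|E|\le1+2G$, and hence $a'/\sigma\le\ell+1+2G$. Since $|\hat u^\top H\hat u-u^\top Hu|\le2\ell\theta$, we conclude that

$$|a/\sigma-u^\top Hu|\le1+2G+\theta^2(\ell+1+2G)+2\ell\theta\le2+3G.\qquad∎$$

### D.3 Matrix-vector products

Let $h=\Gamma^{-16}$. For a unit vector $v$, define

$$\hat J(v)=\frac{\mathrm{Dir}(p+hv)-\hat u}{h},\qquad\mathrm{Mul}(v)=\hat J(v)+\hat u\,\big(\hat J(\hat u)+\hat u/\sigma\big)^\top v .$$

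For other vectors, set $\mathrm{Mul}(0)=0$ and $\mathrm{Mul}(v)=\|v\|\,\mathrm{Mul}(v/\|v\|)$. Each product takes at most two calls to $\mathrm{Dir}$.

*Proof of Proposition 1.* We have $aA-H=(a/\sigma-u^\top Hu)uu^\top$. Lemma 5 therefore gives $\|aA-H\|\le2+3G$ and $a\le a/\sigma\le\ell+2+3G$.

For a unit vector $v$, write $\nabla F(p+hv)=a(u+z)$. Then

$$\|z\|\le h\ell\Gamma\le\Gamma^{-14}/100,\qquad\|z-hHv/a\|\le h^2\Gamma/2 .$$

In particular, Lemma 3 applies at $p+hv$. The map $y\mapsto y/\|y\|$ has derivative $I-uu^\top$ at $u$. Its second derivative along $z$ has norm at most $6\|z\|^2/\|y\|^2$, and $\|y\|\ge1/2$ on the segment from $u$ to $u+z$. Hence

$$\Big\|\frac{u+z}{\|u+z\|}-u-hJv\Big\|\le12\|z\|^2+h^2\Gamma/2 .$$

Adding the two direction errors and dividing by $h$ gives

$$\|\hat J(v)-Jv\|\le\frac{12\|z\|^2+h^2\Gamma/2+2\theta}{h}\le\Gamma^{-12}.$$

Both $\|J\|$ and $1/\sigma$ are at most $\Gamma^2$. Thus $Ju+u/\sigma$ has norm at most $2\Gamma^2$, and $\hat J(\hat u)+\hat u/\sigma$ is within $\Gamma^{-12}+2\Gamma^2\theta$ of it. By (1), $A=J+u(Ju+u/\sigma)^\top$. It follows that

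$$\|\mathrm{Mul}(v)-Av\|\le2\Gamma^{-12}+4\Gamma^2\theta\le\Gamma^{-10}.\qquad∎$$

## E Escaping saddle points

### E.1 Preconditioning with an uncertain scale

We say that a symmetric matrix $M$ *fits* a symmetric matrix $B$ if

$$I+|B|/R\preceq M\preceq I+2|B|/R .$$

Given symmetric matrices $S$ and $M\succeq I$, write

$$W=M^{-1/2},\qquad Q_\mu=\frac{W(S+\mu I)W}{2R}.$$

Note that $\|W\|\le1$.

**Lemma 6.** *Suppose $M$ fits $B$ and $\|S-B\|\le R$. Then:*

1. *$\|Q_\mu\|\le1$ for $0\le\mu\le64$.*
2. *If $\lambda_{\min}(S)\le-32$, then $\lambda_{\min}(Q_{16})\le-2/R$.*
3. *If $\lambda_{\min}(S)\ge-32$, then $Q_{64}\succeq I/R$.*

*Proof.* Since $R\ge64$, we have $\pm(S+\mu I)\preceq|B|+2RI\preceq2RM$. This proves the first claim.

For the second, let $Sv=-\gamma v$ with $\|v\|=1$ and $\gamma\ge32$. Then $v^\top|B|v\le\|Bv\|\le R+\gamma$. Hence

$$v^\top Mv\le3+2\gamma/R\le\gamma/8,\qquad v^\top(S+16I)v\le-\gamma/2 .$$

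The Rayleigh quotient of $Q_{16}$ at $M^{1/2}v$ is therefore at most $-2/R$.

For the third, $B\succeq-(R+32)I\succeq-\frac32RI$, so $|B|\preceq B+3RI\preceq S+4RI$. Using $S+64I\succeq32I$, we obtain

$$M\preceq9I+\frac2RS\preceq\Big(\frac9{32}+\frac2R\Big)(S+64I)\preceq\frac12(S+64I).$$

Multiplying by $W$ on both sides gives the claim. ∎

### E.2 The solver

The inputs of $\mathrm{Solve}$ are a routine for approximate multiplication by $S$, a vector $b$, a matrix $M$ and a starting vector $y$. Put $\beta=1-R^{-1/2}$. The solver runs the recurrence $y_{k+1}=2Xy_k-y_{k-1}$, with $y_{-1}=0$, twice. Each run has $n$ steps and uses the approximate products in place of $S$.

- With $X=I-Q_{16}$ and $y_0=y$, it returns $s^-=Wy_n$.
- With $X=\big((1+\beta^2)I-Q_{64}\big)/(2\beta)$ and $y_0=-Wb/(2R)$, it returns $s^+=W\sum_{k=0}^n\beta^ky_k$.

**Lemma 7.** *Assume the hypotheses of Lemma 6, and let $\|S\|,\|b\|\le\Gamma$. Suppose each product $Sv$ is computed with error at most $\Gamma^{-9}\|v\|$. Let $y$ be uniform in the unit ball and independent of $S$ and $M$.*

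1. *If $\lambda_{\min}(S)\le-32$, then $(s^-)^\top(S+16I)s^-<0$ with probability at least $1-2\sqrt d/\Gamma$.*
2. *If $\lambda_{\min}(S)\ge-32$, then $\|(S+64I)s^++b\|\le1/2$.*

*Proof.* In both runs, each product error is multiplied by $W$ and by a scalar of absolute value at most $1$. Hence (3) holds.

*First claim.* Write $Q=Q_{16}$. By Lemma 6, $X$ has spectrum in $[0,\cosh\omega]$, where $\cosh\omega=1-\lambda_{\min}(Q)\ge1+2/R$. In particular, $\omega\ge R^{-1/2}$. Let $v$ be a unit eigenvector for $\lambda_{\min}(Q)$. By Lemma 1, $|v^\top y|\ge1/\Gamma$ with probability at least $1-2\sqrt d/\Gamma$. Assume this event.

Expand $z=U_n(X)y$ in an eigenbasis of $Q$. The positive eigenvalues of $Q$ are at most $1$, and they correspond to eigenvalues of $X$ in $[0,1]$. Therefore

$$z^\top Qz\le-\frac2R\,\Gamma^{-2}e^{2n\omega}+\Gamma^2 .$$

Lemma 2 gives

$$|y_n^\top Qy_n-z^\top Qz|\le\|y_n-z\|\,(\|y_n\|+\|z\|)\le3\Gamma^{-4}e^{2n\omega}.$$

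Since $R\le\Gamma$ and $e^{-2n\omega}\le\Gamma^{-16}$,

$$e^{-2n\omega}\,y_n^\top Qy_n\le-2\Gamma^{-3}+\Gamma^{-14}+3\Gamma^{-4}<0 .$$

This is the first claim.

*Second claim.* Write $Q=Q_{64}$. By Lemma 6, its spectrum lies in $[(1-\beta)^2,1]$, so that of $X$ lies in $[0,1]$. Since $Q=(1+\beta^2)I-2\beta X$, we have $Q^{-1}=\sum_{k\ge0}\beta^kU_k(X)$. The terms with $k>n$ have total norm at most

$$\sum_{k>n}(k+1)\beta^k\le\frac{(n+2)\beta^{n+1}}{(1-\beta)^2}\le\Gamma^{-6}.$$

Lemma 2 with $\omega=0$ now gives $\|\sum_{k\le n}\beta^ky_k-Q^{-1}y_0\|\le2\Gamma^{-4}\|y_0\|$. Also $WQ^{-1}y_0=-(S+64I)^{-1}b$ and $\|y_0\|\le\Gamma$. The residual is therefore at most $\|S+64I\|\cdot2\Gamma^{-3}\le1/2$. ∎

### E.3 Function decrease or stationarity

Call a stage *covered* if there is a symmetric matrix $B_0$, determined before step 3, with the following two properties:

- $\|B_0-\nabla^2F(p)\|\le R-8$.
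- For every $\alpha\in(1/2,1]$, some $M\in\mathcal M$ fits $\alpha B_0$.

**Proposition 2.** *Consider a covered stage in which $p$ is regular. With probability at least $1-2\sqrt d/\Gamma$ over $y$, the stage lowers $F(w)$ by at least $1$ or reports a good point.*

*Proof.* If $G\ge2$, then Lemma 4 gives $F(p-\sigma\hat u)\le F(w)-1$, and we are done. Assume $G<2$, and put $\tilde H=aA$. By Proposition 1,

$$\|\tilde H-H\|\le8,\qquad1/\Gamma\le a\le\ell+8 .$$

Choose $\hat a\in\mathcal G$ with $\alpha:=\hat a/a\in(1/2,1]$, and choose $M\in\mathcal M$ that fits $\alpha B_0$. These choices do not depend on $y$. The corresponding call to $\mathrm{Solve}$ has

$$S=\hat aA=\alpha\tilde H,\qquad b=\hat a\hat u .$$

We have $\|S-\alpha B_0\|\le R$ and $\|S\|,\|b\|\le\Gamma$. The product errors are at most $\hat a\Gamma^{-10}\|v\|\le\Gamma^{-9}\|v\|$. Thus Lemma 7 applies. Note also that $\|b-\alpha g\|\le\Gamma\theta\le1/2$.

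Let $q(v)=\alpha g^\top v+\frac12v^\top Sv$. If a unit vector $v$ satisfies $q(v)\le-8$, then (2) and Lemma 4 give

$$F(p+v)\le F(p)+q(v)/\alpha+4+\tfrac16\le F(w)-1.\tag{5}$$

There are three cases.

**Case 1: $\lambda_{\min}(S)\le-32$.** With the stated probability, $s^-\ne0$ and both vectors $v=\pm s^-/\|s^-\|$ satisfy $v^\top Sv<-16$. One of them has $g^\top v\le0$, and hence $q(v)\le-8$. Step 5 tries $p+v$, so (5) gives the decrease.

In the other two cases $S\succeq-32I$, and Lemma 7 gives

$$\|(S+64I)s^++\alpha g\|\le1.\tag{6}$$

**Case 2: $S\succeq-32I$ and $\|s^+\|>1$.** Let $v=s^+/\|s^+\|$. Since $S+64I$ is positive definite, (6) implies $\alpha g^\top v\le1-v^\top(S+64I)v$. Hence

$$q(v)\le-63-\tfrac12v^\top Sv\le-47,$$

and (5) again gives the decrease.

**Case 3: $S\succeq-32I$ and $\|s^+\|\le1$.** The vector $s^+$ is eligible in step 4. By (6),

$$a\|u+As^+\|=\|g+\tilde Hs^+\|\le65/\alpha\le130 .$$

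Each score in step 4 differs from $\|u+As\|$ by at most $\theta+\Gamma^{-10}$, and $a\le\Gamma$. The selected vector $s$ therefore satisfies $\|g+\tilde Hs\|\le131$. By (2) and the Lipschitz continuity of the Hessian,

$$\|\nabla F(p+s)\|\le131+8+\tfrac12,\qquad\nabla^2F(p+s)\succeq\tilde H-9I\succeq-73I .$$

So the report is good. ∎

### E.4 Reusing an old Hessian

In plain mode every stage is covered, because we may take $B_0=0$ and $M=I$. The next lemma treats lazy mode.

**Lemma 8.** *In lazy mode, suppose the first stage of an epoch lowers $F(w)$ by at most $K$, and its point $\bar p$ is regular or flat. Then every stage of the next epoch is covered.*

*Proof.* We use bars for the quantities of that first stage. Each stage moves $w$ by at most $1+1/\ell\le1.01$. Any point $p$ of the next epoch therefore satisfies

$$\|\nabla^2F(p)-\nabla^2F(\bar p)\|\le\|p-\bar p\|\le1.01(2K-1)+2/\ell\le3K .$$

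If $\bar p$ is flat, then $\|\nabla^2F(p)\|\le3K+3\le R-8$. In this case take $B_0=0$ and $M=I$.

If $\bar p$ is regular, then step 5 and Lemma 4 give $\bar G\le K+1$. By Proposition 1,

$$\|\bar a\bar A-\nabla^2F(\bar p)\|\le3K+5,\qquad\bar a\le\ell+3K+5\le\Gamma,\qquad\|\hat A-\bar A\|\le\sqrt d\,\Gamma^{-10}.$$

Take $B_0=\bar a\hat A$. Then $\|B_0-\nabla^2F(p)\|\le6K+6\le R-8$.

For $\alpha\in(1/2,1]$, we have $\alpha\bar a\in(1/(2\Gamma),\Gamma]$. Hence some $c\in\mathcal G$ lies in $[\alpha\bar a,2\alpha\bar a]$, and $I+c|\hat A|/R$ fits $\alpha B_0$. ∎

## F Proving the main result

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $f$ satisfy Assumption 1, and let $\sqrt{\rho\epsilon}\le L$, $1\le m\le d$, $T\ge1$ and $\delta\in(0,1)$. Put $\iota=\log(2d\kappa T/\delta)$. With probability at least $1-\delta$, at most*

$$T_0=C\,\frac dm\,\iota^4\cdot\begin{cases}\sqrt\kappa\,(1+N)&\text{in plain mode},\\ d+d^{1/3}N&\text{in lazy mode}\end{cases}$$

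*of the iterates $x_1,\dots,x_T$ of Algorithm 1 fail to be $\epsilon$-second-order stationary points.*

*Proof.* **Length of a stage.** We have $|\mathcal G|,|\mathcal M|=O(\iota)$ and $n=O(\sqrt R\,\iota)$. Steps 3 and 4 therefore use $O(\sqrt R\,\iota^3)$ products. In lazy mode, step 6 uses at most $\lceil d/K\rceil=O(\sqrt R)$ more. The other steps use one call to $\mathrm{Dir}$ and $O(\iota^2)$ comparisons. By Lemma 3, every stage lasts at most

$$T_s=O\big((d/m)\sqrt R\,\iota^4\big)$$

iterations, whatever answers it receives.

**The high-probability event.** At most $T$ stages begin. Apply Lemma 4 and Proposition 2 to each stage, conditionally on the past. With probability at least

$$1-T(4\ell+2)\sqrt d/\Gamma\ge1-\delta,$$

every point $p$ is regular or flat, and every completed covered stage lowers $F(w)$ by at least $1$ or reports a good point. Assume this event.

**Counting bad reports.** Let $D=10^6N$. By step 5, $F(w)$ never increases, and its total decrease is at most $D$. At most $D$ stages lower it by $1$ or more. In plain mode, there are therefore at most $D$ bad reports.

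In lazy mode we must also count the uncovered stages. By Lemma 8, each lies either in the first epoch or in an epoch whose predecessor began with a decrease greater than $K$. There are at most $D/K$ epochs of the second kind. Hence at most $K+D$ stages are uncovered, and at most $K+2D$ reports are bad.

**Counting iterates.** Each report, and also the initial point, serves as the iterate for at most $T_s$ iterations. The number of nonstationary iterates is thus at most $(1+D)T_s$ in plain mode and $(1+K+2D)T_s$ in lazy mode. In plain mode, $\sqrt R=O(\sqrt\kappa)$. In lazy mode, $\sqrt R=O(d^{1/3})$ and $K\sqrt R=O(d)$. This gives the stated bounds. ∎

If a single output is required, a uniformly chosen iterate is $\epsilon$-second-order stationary with probability at least $1-\delta-T_0/T$.

**Corollary 1 (Incorrect answers).** *Suppose each answer is correct with conditional probability at least $1/2+\zeta$ given the past, where $\zeta>0$. Let $k$ be the smallest odd integer with $k\ge\zeta^{-2}\log(mT/\delta)$. Repeat each iteration $k$ times and use the majority answers. With probability at least $1-2\delta$, at most $kT_0$ of the $kT$ iterates fail to be $\epsilon$-second-order stationary points.*

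*Proof.* By the Azuma–Hoeffding inequality, each majority is wrong with probability at most $e^{-2k\zeta^2}\le\delta/(mT)$. There are at most $mT$ majorities. With probability at least $1-\delta$, the run therefore coincides with a run in which every wrong majority is corrected. Theorem 2 applies to that run. ∎
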